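# Sharp Rates for the Proximal Method of Multipliers Under Quadratic Growth Around Bounded Primal and Dual Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar has shown that the proximal method of multipliers for finite-dimensional convex optimization converges linearly if the Lagrangian mapping is metrically subregular at the limit. We determine what remains when that hypothesis is replaced by quadratic growth of the primal and dual objectives around bounded solution sets. With bounded proximal parameters, summable changes of metric and summable relative errors, the iterates approach their limit at the rate $O(k^{-1})$. The rate improves to $O(k^{-5/4})$ if either component of the limit is in the relative interior of its solution set, for instance if either problem has a unique solution. Both exponents are attained by semialgebraic problems with one primal and one dual variable. If one solution set is unbounded, convergence can be arbitrarily slow.

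The results carry over to progressive decoupling. On semidefinite programs that are strictly feasible on both sides and have a strictly complementary solution, that algorithm, which includes the usual ADMM, converges at the rate $O(k^{-1})$. An explicit program with $6\times6$ matrices attains this rate from suitable starting points.

**Keywords:** *convex optimization, proximal method of multipliers, progressive decoupling, quadratic growth, metric subregularity, worst-case rates, semidefinite programming, strict complementarity.*

## 1 Introduction

The proximal method of multipliers (PMM) adds a primal proximal term to the subproblems of the augmented Lagrangian method (ALM). In [12], Rockafellar extended it to general convex optimization with inexact steps and variable metrics. He proved linear convergence under metric subregularity of the Lagrangian mapping and transferred the result to the progressive decoupling algorithm.

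That hypothesis involves the primal and dual variables jointly. The multipliers of the ALM, in contrast, converge linearly under quadratic growth of the dual objective alone [2]. Since the PMM treats the two problems symmetrically, one might hope to improve [12, Theorem 2.3] by asking only for quadratic growth in each of them. This paper shows that linear convergence is then lost, and finds the exact worst-case orders that replace it.

**Duality framework.** Let $\varphi$ be a closed proper convex function on $\mathbb R^n\times\mathbb R^m$. The primal and dual problems consist in minimizing
$$f(x)=\varphi(x,0)\qquad\text{and}\qquad g(y)=\varphi^*(0,y).$$
Write $z=(x,y)$ and $w=(v,u)$. The maximal monotone mapping $T_l$ associated with the Lagrangian $l(x,y)=\inf_u\{\varphi(x,u)-y\cdot u\}$ is given by
$$w\in T_l(z)\iff (v,y)\in\partial\varphi(x,u)\iff \Phi(z,w)=z\cdot w, \tag{1.1}$$
where $\Phi(z,w):=\varphi(x,u)+\varphi^*(v,y)$ is a convex function.

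We assume throughout that $Z:=T_l^{-1}(0)$ is nonempty. Then $\min f=-\min g$ and $Z=X\times Y$, where $X=\operatorname{argmin}f$ and $Y=\operatorname{argmin}g$. Our growth condition is that *$X$ and $Y$ are bounded and, for some $\mu,\rho>0$,*
$$\begin{aligned}
f(x)&\ge\min f+\mu\operatorname{dist}(x,X)^2&&\text{when }\operatorname{dist}(x,X)\le\rho,\\
g(y)&\ge\min g+\mu\operatorname{dist}(y,Y)^2&&\text{when }\operatorname{dist}(y,Y)\le\rho .
\end{aligned}\tag{G}$$

**Algorithm framework.** With exact steps and the canonical metric, the PMM is
$$z^{k+1}=(I+c_kT_l)^{-1}(z^k). \tag{1.2}$$
For constant $c_k$, say, the iterates converge to some $\bar z=(\bar x,\bar y)\in Z$. We show that under (G) the worst-case order of $|z^k-\bar z|$ is $k^{-1}$. It becomes $k^{-5/4}$ when $\bar x\in\operatorname{ri}X$ or $\bar y\in\operatorname{ri}Y$.

**Boundary effects.** The difficulty is that the algorithm selects its own limit, which may lie on the relative boundary of $Z$. There (G) yields only
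$$\operatorname{dist}(z,Z)\le C|w|^{1/2}\qquad\text{for } w\in T_l(z).$$
The standard analysis under such a Hölder bound [1], [9] gives the rate $O(k^{-1/2})$.

Our improvement comes from the motion parallel to $Z$. An iterate that lingers at distance $e$ from the affine hull of $Z$ has to move parallel to that hull with speed at least of order $e^2$. Near a boundary limit, only a small amount of such motion can remain. We estimate that amount by averaging the iterates.

**Relation to earlier work.** Cui, Sun and Toh [2] pointed out that calmness of the primal-dual solution mapping is more restrictive than calmness of the primal and dual solution mappings together. Our results measure what this gap costs the PMM. Han, Sun and Zhang [5] obtained linear convergence of ADMM in quadratic semidefinite programming from primal and dual second-order sufficient conditions.

In linear semidefinite programming, Kang, Jiang and Yang [7] proved local linear convergence of ADMM when its *limit* is strictly complementary. Related local results for splitting methods are due to Ding, Lu and Yang [3] and to Jiang [6]. Jiang also determines sublinear rates of the primal-dual hybrid gradient method on a particular program where subregularity fails. Kang and Yang [8] assume only that a strictly complementary solution *exists*, and study slow phases of ADMM through second-order expansions. Under that assumption and strict feasibility, the best general rate we know of is the $O(k^{-1/2})$ that comes from Sturm's error bound [13]. We replace it by $O(k^{-1})$ and show that this is optimal.

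Two ingredients of our proof have precedents. Averaging to obtain residuals of order $1/k$ is standard in ergodic complexity analysis [10]. The tendency of proximal point iterates to approach their limit along normal directions was used in [11].

**Plan of the paper.** The central results are stated in Section 2. The upper bounds are proved in Section 3 and the examples are constructed in Section 4. Section 5 treats progressive decoupling and semidefinite programming.

## 2 Algorithmic setting and statement of central results

Let $D_k$ be symmetric positive-definite matrices, block diagonal with respect to $(x,y)$, and let $\|z\|_k=(z\cdot D_kz)^{1/2}$. The extended PMM of [12] is
$$z^{k+1}\approx\tilde z^k:=P_k(z^k),\qquad P_k=(I+c_kD_k^{-1}T_l)^{-1}, \tag{2.1}$$
with the stopping criterion
$$\|z^{k+1}-\tilde z^k\|_k\le\varepsilon_k\min\{1,\|z^{k+1}-z^k\|_k\}. \tag{2.2}$$
Computable upper estimates for the left side are given in [12, Theorem 3.2]. We take the parameters as in [12], with $c_\infty$ finite:
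$$\begin{gathered}
1\le c_k\to c_\infty<\infty,\qquad \varepsilon_k\in(0,1),\qquad \textstyle\sum_k\varepsilon_k<\infty,\\
\alpha_k^{-1}\|\cdot\|_{k-1}\le\|\cdot\|_k\le\alpha_k\|\cdot\|_{k-1},\qquad \alpha_k\ge1,\qquad \textstyle\prod_k\alpha_k<\infty .
\end{gathered}\tag{2.3}$$
Then $\sum_k\|D_{k+1}-D_k\|<\infty$, and $D_k$ has a positive-definite limit $D_\infty$. By [12, Theorem 3.1], every sequence satisfying (2.1)–(2.3) converges to a point of $Z$.

**Theorem 2.1** (rates under primal and dual growth)**.** *Assume* (G), *including the boundedness of $X$ and $Y$. Let $z^k\to\bar z=(\bar x,\bar y)$ be generated by* (2.1)–(2.3) *from any starting point. Then*
$$|z^k-\bar z|=O(k^{-1}).$$
*If $\bar x\in\operatorname{ri}X$ or $\bar y\in\operatorname{ri}Y$, as is automatic when $X$ or $Y$ is a singleton, then*
$$|z^k-\bar z|=O(k^{-5/4}).$$

The implied constants may depend on the problem and on the sequence. Neither exponent can be raised, even for the distance to $Z$.

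**Theorem 2.2** (attainment of the rates)**.** *For $n=m=1$ there are semialgebraic closed proper convex functions $\varphi_1,\varphi_2$ satisfying* (G) *with the following properties. In* (a) *and* (b), *the iteration is* (1.2) *with $c_k\equiv1$ and any $z^0\in[64,\infty)^2$.*

(a) *For $\varphi_1$, one has $Z=[-1,0]\times[-1,0]$ and $\operatorname{dist}(z^k,Z)\sim\sqrt2\,k^{-1}$.*

(b) *For $\varphi_2$, one has $Z=\{0\}\times[-1,0]$ and $\operatorname{dist}(z^k,Z)\sim(4k)^{-5/4}$.*

(c) *For $\varphi_1$, the iteration* (1.2) *with $z^0=(1,1)$ and arbitrary $c_k>0$ has*
$$\operatorname{dist}(z^k,Z)\ge\Big(1+\sum\nolimits_{j<k}c_j\Big)^{-1}.$$

Under subregularity, any $c_k\to\infty$ gives superlinear convergence [12, Theorem 2.3]. Part (c) shows that under (G) even linear convergence can require the sums of the $c_k$ to grow exponentially.

**Theorem 2.3** (need for boundedness)**.** *Given positive numbers $\epsilon_k\to0$, there is a convex program with one variable and one inequality constraint such that $X=\{0\}$, $Y=[0,\infty)$, both inequalities in* (G) *hold, and some sequence generated by* (1.2) *with $c_k\equiv1$ has $\operatorname{dist}(z^k,Z)\ge\epsilon_k$ for all $k$.*

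## 3 Derivation of the rate bounds

We assume (G) and begin with a normalization. Replace $\varphi$ by $\varphi(\bar x+x,u)-\bar y\cdot u-\min f$. Then make separate linear changes of variables in $x$ and $y$, with the dual changes in $v$ and $u$. This preserves the hypotheses and arranges that
$$\bar z=0,\qquad \min f=\min g=0,\qquad D_\infty=I.$$
With $\sigma$ denoting support functions, Fenchel's inequality gives
$$\varphi(x,u)\ge\sigma_Y(u)\ge0,\qquad \varphi^*(v,y)\ge\sigma_X(v)\ge0. \tag{3.1}$$

The subscript $\parallel$ denotes orthogonal projection onto $\operatorname{span}X$ for $x$ and $v$, onto $\operatorname{span}Y$ for $y$ and $u$, and onto $\operatorname{span}Z$ for $z$ and $w$. The subscript $\perp$ denotes the complementary projection. The letter $C$ stands for constants that may change from line to line.

**Lemma 3.1** (growth under perturbation)**.** *For $|x|\le1$ and all sufficiently small $u$,*
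$$\operatorname{dist}(x,X)\le C\big(\varphi(x,u)^{1/2}+|u_\parallel|^{1/2}+|u|^{2/3}\big), \tag{3.2}$$
$$|x_\perp|\le C\big(\varphi(x,u)^{1/2}+|u_\parallel|^{1/2}+|u|^{6/7}\big). \tag{3.3}$$
*The same estimates hold with $y,v,Y,\varphi^*(v,y)$ in place of $x,u,X,\varphi(x,u)$. If $0\in\operatorname{ri}X$, the term $|v_\parallel|^{1/2}$ can be omitted from these dual estimates.*

**Proof.** Let $V(u)=\inf_x\varphi(x,u)$, a proper convex function with $V^*=g$. By (G) and convexity, $g(y)\ge\mu\min\{d^2,\rho d\}$ for $d=\operatorname{dist}(y,Y)$, and likewise for $f$. Hence
$$g^*(u)\le\sigma_Y(u)+|u|^2/(4\mu)\qquad\text{when }|u|\le\mu\rho .$$
Since $g^*=\operatorname{cl}V$, it agrees with $V$ in the interior of this ball. Fix $\delta\in(0,\min\{1,\mu\rho\})$.

For $M\ge0$, the closed convex set $\{(x,u):|u|\le\delta,\ \varphi(x,u)\le M\}$ is compact. Indeed, it contains the origin, and a recession direction must be of the form $(x',0)$ with $f$ bounded on the ray through $x'$, which forces $x'=0$. Consequently there is a bounded function $\xi$ on $\{|u|\le\delta\}$ with
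$$\varphi(\xi(u),u)=V(u)\le C(|u_\parallel|+|u|^2). \tag{3.4}$$

Let $R\ge1$ bound $|\xi|$. For $|x|\le R$, $\lambda\in(0,1]$ and $|u|\le\lambda\delta$, put
$$x'=\frac{x+\lambda\,\xi(-u/\lambda)}{1+\lambda}.$$
Convexity and nonnegativity of $\varphi$ give $f(x')\le\varphi(x,u)+\lambda V(-u/\lambda)$. Since $|x'|\le R$, the growth of $f$ yields
$$\operatorname{dist}(x',X)\le C\big(\varphi(x,u)^{1/2}+|u_\parallel|^{1/2}+\lambda^{-1/2}|u|\big). \tag{3.5}$$
For $u=0$, both claims follow directly from the growth of $f$. Suppose $0<|u|\le\delta^3$. Taking $\lambda=|u|^{2/3}$ and using $|x-x'|\le2R\lambda$ proves (3.2).

For (3.3), let $J$ be the largest integer with $2^J|u|\le\delta$. Put $u_j=(-2)^ju$, $x_0=x$, and $x_j=\xi(u_j)$ for $1\le j\le J$. Apply (3.5) at $(x_j,u_j)$ with $\lambda=1/2$. Since $|x'_\perp|\le\operatorname{dist}(x',X)$, we get for $j<J$
$$|(x_j)_\perp|\le\tfrac12|(x_{j+1})_\perp|+C\big(\varphi(x_j,u_j)^{1/2}+2^{j/2}|u_\parallel|^{1/2}+2^j|u|\big).$$
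For $j\ge1$, (3.4) lets the first term in parentheses be absorbed by the other two. Multiplying by $2^{-j}$ and summing gives
$$|x_\perp|\le2^{-J}R+C\big(\varphi(x,u)^{1/2}+|u_\parallel|^{1/2}+J|u|\big).$$
This implies (3.3), because $2^{-J}\le2|u|/\delta$ and $J\le\log_2(1/|u|)$.

The dual estimates follow by symmetry. If $0\in\operatorname{ri}X$, then $|v_\parallel|\le C\sigma_X(v)\le C\varphi^*(v,y)$ by (3.1). □

**Lemma 3.2** (approximate normals)**.** *If $K$ is a compact convex set containing $0$, there is a constant $C$ such that*
$$|a|\le2\operatorname{dist}(a,K)+C\sigma_K(a)\qquad\text{for all }a.$$

**Proof.** Let $N=\{b:\sigma_K(b)=0\}$, the normal cone to $K$ at $0$. The unit vectors at distance at least $1/4$ from $N$ form a compact set on which $\sigma_K$ is continuous and positive. Thus $|a|\le C\sigma_K(a)$ whenever $\operatorname{dist}(a,N)\ge|a|/4$.

Otherwise some $b\in N$ has $|a-b|\le|a|/4$. Since $\operatorname{dist}(b,K)=|b|$, we then have $\operatorname{dist}(a,K)\ge|b|-|a|/4\ge|a|/2$. □

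Turning to the iterates, define
$$w^k=c_k^{-1}D_k(z^k-\tilde z^k)\in T_l(\tilde z^k),\qquad e_k=\sup_{j\ge k}|z^j| .$$
Monotonicity gives $\tilde z^k\cdot w^k\ge0$.

**Lemma 3.3** (residual estimates)**.** *For all large $k$:*

(a) $|z^{k+1}-\tilde z^k|\le C\varepsilon_k|w^k|$;

(b) $e_k\le C|z^k|$, $\ \sup_{j\ge k}|\tilde z^j|\le Ce_k$, *and* $\sum_{j\ge k}(\tilde z^j\cdot w^j+|w^j|^2)\le Ce_k^2$;

(c) $|w^j|\le Ce_k/\sqrt k$ *for all $j\ge2k$.*

**Proof.** Once $\varepsilon_k\le1/2$, (2.2) implies $\|z^{k+1}-\tilde z^k\|_k\le2\varepsilon_k\|z^k-\tilde z^k\|_k$. This gives (a).

For $r_k=\|z^k\|_k$ we have
$$r_k^2=\|\tilde z^k\|_k^2+2c_k\,\tilde z^k\cdot w^k+\|z^k-\tilde z^k\|_k^2,$$
and therefore $r_{k+1}\le\alpha_{k+1}(\|\tilde z^k\|_k+2\varepsilon_kr_k)$. It follows that
$$r_{k+1}^2\le(1+\delta_k)r_k^2-2c_k\,\tilde z^k\cdot w^k-\|z^k-\tilde z^k\|_k^2,$$
where $\delta_k=\alpha_{k+1}^2(1+2\varepsilon_k)^2-1$ is summable. Hence $\|\tilde z^j\|_j\le r_j\le Cr_k$ for $j\ge k$, and summation completes (b).

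Both $P_j$ and $I-P_j$ are nonexpansive for $\|\cdot\|_j$, and $\tilde z^{j-1}=P_j(\tilde z^{j-1}+c_jD_j^{-1}w^{j-1})$. Thus
$$c_j\|D_j^{-1}w^j\|_j=\|(I-P_j)(z^j)\|_j\le c_j\|D_j^{-1}w^{j-1}\|_j+\|z^j-\tilde z^{j-1}\|_j .$$
By (a) and (2.3),
$$\|D_j^{-1}w^j\|_j\le(\alpha_j+C\varepsilon_{j-1})\|D_{j-1}^{-1}w^{j-1}\|_{j-1}.$$
These factors have a finite product, so $|w^j|\le C|w^i|$ for $j\ge i\ge k$. For $j\ge2k$ we conclude that $k|w^j|^2\le C\sum_{k\le i<2k}|w^i|^2\le Ce_k^2$. □

**Proof of Theorem 2.1.** By primal-dual symmetry, the second assertion needs proof only when $0\in\operatorname{ri}X$. We treat both assertions together in the following notation:

| | projection $\Pi$ | $\theta$ | $\gamma$ |
|---|---|---|---|
| Case I (general) | $\Pi=I$ | $1/2$ | $1$ |
| Case II ($0\in\operatorname{ri}X$) | $\Pi(x,y)=(0,y)$ | $2/3$ | $5/4$ |

In both cases
$$\gamma(2-\theta)=1+\theta,\qquad\gamma(1-\theta)\le\theta. \tag{3.6}$$
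Moreover, $\Pi$ commutes with every $D_k$, we have $\Pi Z\subset Z$, and there is a point $z^*\in\operatorname{ri}Z$ with $\Pi z^*=z^*$. Choose $\eta>0$ so that $Z$ contains the closed ball of radius $\eta$ about $z^*$ in $\operatorname{span}Z$.

*Step 1: the remaining motion.* Define
$$\zeta^i=\sum_{j>i}c_jw^j,\qquad\tau_i=\sum_{j>i}c_j|w^j_\parallel|,\qquad s_k=\sup_{j\ge2k}|\Pi\tilde z^j| .$$
Summation by parts shows that the first series converges, with
$$\zeta^i=D_{i+1}\tilde z^i+\sum_{j>i}(D_{j+1}-D_j)\tilde z^j+\sum_{j>i}D_j(z^j-\tilde z^{j-1}).$$
Write $o(1)$ for quantities that tend to $0$ as $k\to\infty$. Lemma 3.3 gives, uniformly for $i\ge2k$,
$$|\zeta^i-\tilde z^i|\le o(1)e_k,\qquad|\Pi(\zeta^i-\tilde z^i)|\le o(1)s_k+Ce_k/\sqrt k. \tag{3.7}$$

By monotonicity, $z'\cdot w^j\le\tilde z^j\cdot w^j$ for all $z'\in Z$. In particular, $z^*\cdot w^j+\eta|w^j_\parallel|\le\tilde z^j\cdot w^j$. Summing with weights $c_j$, we obtain for $i\ge k$
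$$\sigma_Z(\zeta^i)\le Ce_k^2,\qquad\eta\tau_i\le Ce_k^2-z^*\cdot\zeta^i. \tag{3.8}$$
Hence $\tau_i$ is finite, and
$$E_k:=e_k+\sqrt{\tau_k/k}$$
is nonincreasing with limit $0$.

We will show that there is an $A\ge1$ such that, for all large $k$,
$$E_k\ge Ak^{-\gamma}\quad\Longrightarrow\quad E_{4k}\le E_k/16. \tag{3.9}$$
This suffices. It implies $(4k)^\gamma E_{4k}\le\max\{k^\gamma E_k,16A\}$. So $k^\gamma E_k$ is bounded along a geometric progression, and then for all $k$ by monotonicity of $E_k$.

Suppose, then, that $E:=E_k\ge Ak^{-\gamma}$, and put $\omega=\min\{E,kE^2\}$. The constants and $o(1)$ terms below do not depend on $A\ge1$. From $E\ge k^{-5/4}$, $E_k\to0$ and (3.6) we get
$$\begin{gathered}
(E/\sqrt k)^{6/7}\le Ek^{-1/4}\le kE^2,\\
E^2+E/\sqrt k\le o(1)\,\omega,\qquad (E/k)^\theta\le A^{-1/3}\omega .
\end{gathered}\tag{3.10}$$

*Step 2: pointwise bounds.* For $j\ge2k$, (1.1) and Lemma 3.3 give $|w^j|\le CE/\sqrt k$ and $\Phi(\tilde z^j,w^j)\le CE^2/\sqrt k$. Both summands of $\Phi$ are nonnegative. Therefore (3.3), its dual, and (3.10) imply
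$$|\tilde z^j_\perp|\le C\big(Ek^{-1/4}+|w^j_\parallel|^{1/2}\big). \tag{3.11}$$
In Case II, the last assertion of Lemma 3.1 also gives $|\tilde y^j_\perp|\le CEk^{-1/4}$.

We claim that
$$s_k\le C\omega. \tag{3.12}$$
Certainly $s_k\le CE$. This settles Case I, where $\omega=E$. In Case II, use $|\zeta^j_\parallel|\le\tau_j\le\tau_k\le kE^2$ together with (3.7) to get
$$|\tilde y^j_\parallel|\le kE^2+o(1)s_k+CE/\sqrt k\qquad(j\ge2k).$$
Add the bound on $|\tilde y^j_\perp|$, take the supremum over $j$, and absorb $o(1)s_k$ on the left. By (3.10), the result is $s_k\le CkE^2$, which proves (3.12).

*Step 3: averaging.* Let $\hat z,\hat w,\hat\zeta$ be the averages of $\tilde z^j,w^j,\zeta^j$ over $2k<j\le3k$, with weights proportional to $c_j$. The sum $\Sigma$ of these $c_j$ is at least $k$. By (3.7), convexity of $\Phi$, and Lemma 3.3(b),
$$|\hat w|=\frac{|\zeta^{2k}-\zeta^{3k}|}{\Sigma}\le\frac{CE}{k},\qquad
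\Phi(\hat z,\hat w)\le\frac1\Sigma\sum_{2k<j\le3k}c_j\,\tilde z^j\cdot w^j\le\frac{CE^2}{k}.$$
In Case I, apply (3.2) and its dual. In Case II, apply only the dual estimate, without the term $|v_\parallel|^{1/2}$. Either way,
$$\operatorname{dist}(\Pi\hat z,\Pi Z)\le C\big(E/\sqrt k+(E/k)^\theta\big).$$
With (3.7), (3.10) and (3.12), this gives
$$\operatorname{dist}(\Pi\hat\zeta,\Pi Z)\le\big(o(1)+CA^{-1/3}\big)\omega .$$

By (3.8) we also have $\sigma_{\Pi Z}(\Pi\hat\zeta)\le\sigma_Z(\hat\zeta)\le CE^2$. Lemma 3.2 for $K=\Pi Z$ now shows that $|\Pi\hat\zeta|\le(o(1)+CA^{-1/3})\omega$. Average the second inequality in (3.8), using $\tau_j\ge\tau_{3k}$ and $z^*\cdot\hat\zeta=z^*\cdot\Pi\hat\zeta$. This yields
$$\tau_{3k}\le\big(o(1)+CA^{-1/3}\big)\min\{E,kE^2\}. \tag{3.13}$$

*Step 4: return to a single iterate.* Some $j$ with $3k<j\le4k$ has $|w^j_\parallel|\le\tau_{3k}/k$. For that $j$, (3.11), (3.7) and Lemma 3.3(c) give
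$$|\tilde z^j_\perp|\le o(1)E+C\sqrt{\tau_{3k}/k},\qquad
|\tilde z^j_\parallel|\le o(1)E+\tau_{3k},\qquad
|z^j-\tilde z^j|\le o(1)E .$$
Since $e_{4k}\le e_j\le C|z^j|$ and $\tau_{4k}\le\tau_{3k}$, (3.13) leads to
$$E_{4k}\le o(1)E+C\big(\tau_{3k}+\sqrt{\tau_{3k}/k}\big)\le\big(o(1)+CA^{-1/6}\big)E .$$
Taking first $A$ and then $k$ large proves (3.9). □

## 4 Construction of slow examples

The method is to prescribe a trajectory and build $\varphi$ from affine functions that support it along that trajectory. One further piece then supplies the primal growth.

**Proof of Theorem 2.2.** Take $(a,b,q)=(1,1,1)$ for $\varphi_1$ and $(a,b,q)=(5,6,4)$ for $\varphi_2$. For $t\ge0$, let
$$\vartheta(t)=t+t^{q+1},\qquad x_t=t^a,\quad y_t=t^b,\quad v_t=x_{\vartheta(t)}-x_t,\quad u_t=y_{\vartheta(t)}-y_t .$$
These are polynomials in $t$ with nonnegative coefficients, vanishing at $0$. In the first case $v_t=u_t=t^2$. In the second, $v_t\ge t^9$ and $u_t\ge t^{10}$. In both, $u_t\ge x_t^2$.

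With dots denoting derivatives in the parameter, define
$$h_t(x,u)=\int_0^t\big[(x-x_s)\dot v_s+(u-u_s)\dot y_s\big]\,ds,\qquad h=\max_{0\le t\le1}h_t .$$
Each $h_t$ is affine with gradient $(v_t,y_t)$, and
$$h\ge h_0=0,\qquad h_t(x,u)\le v_tx+y_tu. \tag{4.1}$$
Using the respective function $h$ in each case, set
$$\begin{aligned}
\varphi_1(x,u)&=\max\{x_+^2-u,\ h(x,u)\}&&\text{for }|x|\le1,\\
\varphi_2(x,u)&=\max\{x^2-u,\ h(x,u)\}&&\text{for }x\le1,
\end{aligned}$$
with value $\infty$ elsewhere. Here $x_+=\max\{x,0\}$. These functions are closed, proper and convex. They are semialgebraic because $h_t(x,u)$ is a polynomial in $(t,x,u)$.

*Primal growth.* By (4.1), $h(x,0)=0$ for $x\le0$. For $\varphi_1$, therefore, $f$ vanishes on $[-1,0]$, is infinite to the left of that interval, and is at least $x^2$ to its right. For $\varphi_2$, we have $f(0)=0$ and $f(x)\ge x^2$.

*Dual growth.* In both cases $V(u)=\inf_x\varphi(x,u)$ satisfies
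$$\max\{0,-u\}\le V(u)\le\max\{0,-u\}+u_+^2. \tag{4.2}$$
The lower bound is immediate. For the upper bound when $u\le0$, take $x=0$. When $u>0$, use (4.1) as follows.

- For $\varphi_1$, take $x=-1$. Then $h_t(x,u)\le-t^2+tu\le u^2$.
- For $\varphi_2$, take $x=-\sqrt u$. Then $h_t(x,u)\le-t^9\sqrt u+t^6u$. This is nonpositive if $u\le t^6$, and at most $u^2$ otherwise.

At these points the other term in the maximum is nonpositive, so (4.2) holds.

Taking conjugates in (4.2) shows that $g=V^*$ vanishes on $[-1,0]$, is infinite for $y<-1$, and is at least $y^2/4$ for $y>0$. Thus $\min f=\min g=0$, the sets $Z$ are as claimed, and (G) holds.

*The trajectory.* Fix $t\in[0,1]$. At $(x,u)=(x_t,u_t)$, the integrand above is nonnegative for $s\le t$ and nonpositive for $s\ge t$. Hence $h=h_t$ there. Since $x_t^2-u_t\le0$, also $\varphi=h_t$ there. It follows that $(v_t,y_t)\in\partial\varphi(x_t,u_t)$, so
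$$(v_t,u_t)\in T_l(x_t,y_t),\qquad (I+T_l)^{-1}(x_{\vartheta(t)},y_{\vartheta(t)})=(x_t,y_t). \tag{4.3}$$

Likewise $\varphi=h_1$ at $(1,u)$ for every $u\ge u_1$. Because of the constraint $x\le1$, the set $T_l(1,1)$ then contains all $(v,u)$ with $v\ge v_1=2^a-1$ and $u\ge u_1=2^b-1$. Every $z^0\in[64,\infty)^2$ therefore leads to $z^1=(1,1)$.

From there on, $z^k=(t_k^a,t_k^b)$ with $t_1=1$ and $t_k=t_{k+1}+t_{k+1}^{q+1}$. We get $t_k\downarrow0$ and $t_{k+1}^{-q}-t_k^{-q}\to q$, so $t_k\sim(qk)^{-1/q}$. The point of $Z$ nearest to $z^k$ is the origin, which proves (a) and (b).

For (c), the inclusion in (4.3) gives $z^k=(t_k,t_k)$ with $t_0=1$ and $t_k=t_{k+1}+c_kt_{k+1}^2$. Then $t_{k+1}^{-1}-t_k^{-1}=c_kt_{k+1}/t_k\le c_k$, and the bound follows by summation. □

**Proof of Theorem 2.3.** By enlarging the $\epsilon_k$, we may assume that they decrease strictly to $0$. Piecewise linear interpolation provides a continuous, odd, strictly increasing function $\chi$ with
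$$\epsilon_0\,\chi(\epsilon_{k+1})\le\epsilon_k-\epsilon_{k+1}\qquad\text{for all }k.$$
Let $f_1(x)=\int_0^x\chi$, and consider minimizing $0$ subject to $f_1(x)\le0$. Thus $\varphi$ is the indicator of $\{(x,u):f_1(x)+u\le0\}$. The functions $f$ and $g$ are the indicators of $\{0\}$ and $[0,\infty)$, so both growth inequalities hold.

Start from $(\epsilon_0,0)$. Since $|z^k|$ is nonincreasing, $0\le y^k\le\epsilon_0$. The iteration has $x^k=x^{k+1}+y^{k+1}\chi(x^{k+1})$, so $x^{k+1}<\epsilon_{k+1}$ would imply $x^k<\epsilon_k$. By induction, $x^k\ge\epsilon_k$ for all $k$. □

## 5 Application to progressive decoupling

Let $\psi$ be a closed proper convex function on a Euclidean space $H$, to be minimized over a subspace $S$. Put $\varphi(x,u)=\psi(x+u)$ for $x\in S$ and $u\in S^\perp$. As shown in [12, Section 4], progressive decoupling for this problem is the iteration (2.1) with $c_k\equiv1$. Theorem 2.1 therefore applies to it.

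Identify $(x,y)$ with $z=x+y$, and write $P_S$ for the projection onto $S$. With exact steps and $D_k\equiv I$, the iteration reads
$$z^{k+1}=P_S\operatorname{prox}_\psi(z^k)+P_{S^\perp}\big(z^k-\operatorname{prox}_\psi(z^k)\big). \tag{5.1}$$

Now let $H$ be the space of symmetric matrices of a given order, with the trace inner product, and let $\mathcal K$ be the positive-semidefinite cone. For $U_0,W_0\in H$, take
$$\psi(z)=\langle W_0,z\rangle+\delta_{\mathcal K}(U_0+z),$$
where $\delta_{\mathcal K}$ is the indicator. In terms of $U=U_0+x$ and $W=W_0-y$, the primal and dual problems become the semidefinite programs
$$\min\{\langle W_0,U\rangle:U\in(U_0+S)\cap\mathcal K\},\qquad
\min\{\langle U_0,W\rangle:W\in(W_0+S^\perp)\cap\mathcal K\}. \tag{5.2}$$
Here
$$\operatorname{prox}_\psi(z)=P_{\mathcal K}(U_0-W_0+z)-U_0 .$$
In the variable $U_0-W_0+z$, (5.1) is the Douglas–Rachford form of the usual ADMM for (5.2) with unit penalty; see [7].

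Call (5.2) *regular* if both feasible sets contain positive-definite matrices and there are feasible $U^*,W^*$ with $\langle U^*,W^*\rangle=0$ and $U^*+W^*\succ0$.

**Theorem 5.1** (worst-case order in semidefinite programming)**.**

(a) *On every regular pair* (5.2), *progressive decoupling under* (2.2) *and* (2.3) *converges from any starting point at the rate $O(k^{-1})$.*

(b) *There is a regular pair with $6\times6$ matrices and a sequence generated by* (5.1) *for which $\liminf_k k\operatorname{dist}(z^k,Z)>0$.*

For (b) we expand the iteration to second order, as Kang and Yang do in [8]. The next lemma turns the expansion into an infinite orbit. It is a real, single-orbit analogue of the existence theorem for parabolic curves in [4].

**Lemma 5.2** (slow orbits)**.** *Let $F$ be continuous near the origin of a Euclidean space, with*
$$F(z)=Lz+Q(z)+O(|z|^3),$$
*where $L$ is linear and $Q$ is homogeneous quadratic. Suppose $L$ is the identity on a subspace $\mathcal E$ and maps $\mathcal E^\perp$ into itself with norm $\kappa<1$. If $d\in\mathcal E$ satisfies $P_{\mathcal E}Q(d)=-d$, there is an orbit $z^{k+1}=F(z^k)$ with $kz^k\to d$.*

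**Proof.** Let $B$ be the restriction of $P_{\mathcal E}Q'(d)$ to $\mathcal E$. Choose $\lambda\in(3/2,2)$ so that no eigenvalue of $B$ has real part $-\lambda$. Split $\mathcal E=\mathcal E_1\oplus\mathcal E_2$ into the invariant subspaces for the eigenvalues with real part below and above $-\lambda$, respectively. In suitable norms on these subspaces, for some $\epsilon>0$ and all large $k$,
$$\|I+B/k\|\le1-\frac{\lambda+\epsilon}{k}\ \text{ on }\mathcal E_1,\qquad
\|(I+B/k)^{-1}\|\le1+\frac{\lambda-\epsilon}{k}\ \text{ on }\mathcal E_2. \tag{5.3}$$

Let $\Omega$ be the set of sequences $(a_k,b_k,r_k)_{k\ge k_0}$ in $\mathcal E_1\times\mathcal E_2\times\mathcal E^\perp$ with
$$\|a_k\|\le k^{-\lambda},\qquad\|b_k\|\le k^{-\lambda},\qquad|r_k|\le Mk^{-2}.$$
It is convex, and compact in the product topology. For a member of $\Omega$, put $z^k=d/k+a_k+b_k+r_k$.

For any fixed $M$ and large $k_0$, we have $|z^k|\le(|d|+1)/k$. Hence
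$$|P_{\mathcal E^\perp}F(z^k)|\le(\kappa M+C_0)k^{-2},$$
with $C_0$ independent of $M$. Fix $M>C_0/(1-\kappa)$. Since $2\lambda>3$ and $P_{\mathcal E}Q(d)=-d$,
$$P_{\mathcal E}F(z^k)=\frac d{k+1}+(I+B/k)(a_k+b_k)+R_{k,1}+R_{k,2},$$
where $R_{k,i}\in\mathcal E_i$ is $O(k^{-3})$ uniformly on $\Omega$.

Define a mapping on $\Omega$ by $a'_{k_0}=0$, $r'_{k_0}=0$ and
$$\begin{gathered}
a'_{k+1}=(I+B/k)a_k+R_{k,1},\qquad b'_k=(I+B/k)^{-1}(b_{k+1}-R_{k,2}),\\
r'_{k+1}=P_{\mathcal E^\perp}F(z^k).
\end{gathered}$$
By (5.3), the inequality $\lambda+1<3$, and the choice of $M$, it takes $\Omega$ into itself when $k_0$ is large. It is continuous, since each coordinate depends continuously on finitely many others. The Schauder–Tychonoff theorem provides a fixed point. The corresponding sequence satisfies $z^{k+1}=F(z^k)$ and $z^k=d/k+O(k^{-\lambda})$. Renumbering it from $0$ does not change the limit of $kz^k$. □

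**Proof of Theorem 5.1.** (a) We verify (G). The argument is known [13] and is included for completeness.

For feasible $U$ and $W$, one has $f(x)+g(y)=\langle U,W\rangle$. Hence $Z\ne\emptyset$ and $f(x)-\min f=\langle U,W^*\rangle$. For a feasible $W\succ0$, the value $\langle U,W\rangle$ is the same for all optimal $U$, so $X$ is bounded.

Choose an orthonormal basis in which $U^*=\operatorname{diag}(\Lambda,0)$ and $W^*=\operatorname{diag}(0,\Gamma)$ with $\Lambda,\Gamma\succ0$. Let $U$ be feasible and in a fixed bounded set, and put $\epsilon=\langle U,W^*\rangle$. The lower diagonal block of $U$ is $O(\epsilon)$, so its off-diagonal blocks are $O(\sqrt\epsilon)$.

The matrices in $U_0+S$ for which these blocks vanish form an affine set containing $U^*$. By linear algebra, that set has a member $U'$ with $|U'-U|=O(\sqrt\epsilon)$. The upper block of $U'$ has eigenvalues at least $-C\sqrt\epsilon$. A convex combination of $U'$ and $U^*$, with weight $O(\sqrt\epsilon)$ on $U^*$, is therefore feasible and complementary to $W^*$. Thus $\operatorname{dist}(x,X)\le C\sqrt\epsilon$. The dual argument is the same, and Theorem 2.1 applies.

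(b) *The program.* Let $H_0$ be the space of block-diagonal symmetric matrices with block sizes $2,2,1,1$, written as quadruples. Put
$$E_{11}=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
E_{12}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
E_{22}=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Take $U_0=(E_{11},0,1,0)$ and $W_0=(0,E_{11},0,1)$. Let $S$ be spanned by $G_1,\dots,G_4$ below. Its orthogonal complement in $H_0$ is then spanned by $G_1',\dots,G_4'$:
$$\begin{aligned}
G_1&=(E_{12},0,6,0),&G_1'&=(0,E_{12},0,-6),\\
G_2&=(0,E_{22},-5,0),&G_2'&=(E_{22},0,0,-5),\\
G_3&=(5E_{22},3E_{12},0,1),\qquad&G_3'&=(-3E_{12},5E_{22},1,0),\\
G_4&=(0,E_{11},0,0),&G_4'&=(E_{11},0,0,0).
\end{aligned}$$
The iteration (5.1) leaves $H_0$ invariant, so we work in that space. In the coordinates $x=\sum_i\xi_iG_i$, the primal problem is to minimize $\xi_3+\xi_4$ subject to
$$\begin{pmatrix}1&\xi_1\\\xi_1&5\xi_3\end{pmatrix}\succeq0,\qquad
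\begin{pmatrix}\xi_4&3\xi_3\\3\xi_3&\xi_2\end{pmatrix}\succeq0,\qquad
1+6\xi_1-5\xi_2\ge0,\qquad\xi_3\ge0 .$$
Its solution set is $X=\{\xi_2G_2:0\le\xi_2\le1/5\}$.

The matrices $U^*=U_0+G_2/10$ and $W^*=W_0+G_2'/10$ are feasible and strictly complementary. The feasible matrices $U^*+G_3+100G_4$ and $W^*+G_3'+100G_4'$ are positive definite. So the pair is regular.

*A smooth branch of the iteration.* We have $U_0-W_0=(E_{11},-E_{11},1,-1)$. For small $z$, define $U_0+N(z)$ from $U_0-W_0+z$ as follows. In each $2\times2$ block keep only the spectral component of the larger eigenvalue. Keep the third block, and replace the fourth by $0$. Then $N$ is analytic near $0$. It equals $\operatorname{prox}_\psi$ wherever each of the two $2\times2$ blocks has one positive and one negative eigenvalue.

Write
$$z=\left(\begin{pmatrix}p&q\\q&r\end{pmatrix},\begin{pmatrix}p'&q'\\q'&r'\end{pmatrix},s,s'\right).$$
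Up to $O(|z|^3)$, the eigenvalues near $0$ of those two blocks are $r-q^2$ and $r'+q'^2$. Up to $O(|z|^2)$, their unit eigenvectors are $(-q,1)$ and $(q',1)$. Consequently $N(z)=P_{\mathcal T}z+N_2(z)+O(|z|^3)$, where
$$\begin{aligned}
P_{\mathcal T}z&=(pE_{11}+qE_{12},\ r'E_{22},\ s,\ 0),\\
N_2(z)&=(qrE_{12}+q^2E_{22},\ q'r'E_{12}+q'^2E_{22},\ 0,\ 0).
\end{aligned}$$
The first formula defines the orthogonal projection onto a subspace $\mathcal T$.

Let $F(z)=P_SN(z)+P_{S^\perp}(z-N(z))$. Its linear and quadratic parts are
$$L=\tfrac12\big[I+(2P_S-I)(2P_{\mathcal T}-I)\big],\qquad Q=(P_S-P_{S^\perp})N_2 .$$
The fixed space of $L$ is
$$\mathcal E=(S\cap\mathcal T)\oplus(S^\perp\cap\mathcal T^\perp)=\operatorname{span}\{G_1,G_2,G_1',G_2'\}.$$
Since $L$ is the average of the identity and an orthogonal mapping, it maps $\mathcal E^\perp$ into itself with norm less than $1$.

*The slow direction.* Take
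$$d=4(G_1+G_2+G_1'-G_2')=4\,(E_{12}-E_{22},\ E_{12}+E_{22},\ 1,\ -1).$$
Then $N_2(d)=16\,(-E_{12}+E_{22},\ E_{12}+E_{22},\ 0,\ 0)$. The inner products with the basis of $\mathcal E$ are:

| | $G_1$ | $G_2$ | $G_1'$ | $G_2'$ |
|---|---|---|---|---|
| $d$ | $32$ | $-16$ | $32$ | $16$ |
| $N_2(d)$ | $-32$ | $16$ | $32$ | $16$ |
| $Q(d)$ | $-32$ | $16$ | $-32$ | $-16$ |

Hence $P_{\mathcal E}Q(d)=-d$, and Lemma 5.2 gives an orbit of $F$ with $kz^k\to d$.

Along this orbit, the first block of $U_0-W_0+z^k$ has eigenvalues $1+o(1)$ and $(-4+o(1))/k$. The second has eigenvalues $-1+o(1)$ and $(4+o(1))/k$. Thus $N(z^k)=\operatorname{prox}_\psi(z^k)$ for large $k$, and a tail of the orbit is generated by (5.1).

Finally, $kx^k\to4(G_1+G_2)$, whereas $X\subset\mathbb RG_2$. Therefore $\liminf_k k\operatorname{dist}(z^k,Z)>0$. □

The limit in this example corresponds to the pair $(U_0,W_0)$, which is not strictly complementary. So in results like that of [7], strict complementarity of the limit cannot be weakened to the existence of a strictly complementary solution. We do not claim that the exponent $5/4$ is attained within semidefinite programming.

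## References

[1] Borwein, J. M., Li, G., and Tam, M. K., "Convergence rate analysis for averaged fixed point iterations in common fixed point problems," *SIAM J. Optimization* **27** (2017), 1–33.

[2] Cui, Y., Sun, D., and Toh, K.-C., "On the R-superlinear convergence of the KKT residues generated by the augmented Lagrangian method for convex composite conic programming," arXiv:1706.08800.

[3] Ding, L., Lu, H., and Yang, J., "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054.

[4] Hakim, M., "Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity," *Duke Math. J.* **92** (1998), 403–428.

[5] Han, D., Sun, D., and Zhang, L., "Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming," arXiv:1508.02134.

[6] Jiang, X., "Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming," arXiv:2607.08035.

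[7] Kang, S., Jiang, X., and Yang, H., "Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity," preprint, 2025.

[8] Kang, S., and Yang, H., "Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming," preprint, 2026.

[9] Li, G., and Mordukhovich, B. S., "Hölder metric subregularity with applications to proximal point method," *SIAM J. Optimization* **22** (2012), 1655–1684.

[10] Monteiro, R. D. C., and Svaiter, B. F., "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM J. Optimization* **20** (2010), 2755–2787.

[11] Rockafellar, R. T., "Advances in convergence and scope of the proximal point algorithm," *J. Nonlinear and Convex Analysis* **22** (2021), 2347–2374.

[12] Rockafellar, R. T., "Generalizations of the proximal method of multipliers in convex optimization," version of 3 July 2023.

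[13] Sturm, J. F., "Error bounds for linear matrix inequalities," *SIAM J. Optimization* **10** (2000), 1228–1248.
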